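# A Conditional $n^{3/2}$ Lower Bound for Influence Minimization, Matched When Only Source Edges Are Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence minimization asks for $k$ vertices whose removal most reduces the expected spread from fixed sources under the Independent Cascade model. The SIG framework of Chen and Wang speeds up this search by averaging exactly over the source edges. We ask how much faster it can become. Let $\alpha=n^\gamma$ with $0\le\gamma<1$. Under the $k$-Cycle hypothesis, an $O(\alpha)$-approximation for any fixed budget, even one blocker, requires $n^{3/2-o(1)}/\sqrt\alpha$ time on sparse acyclic networks. This holds when only the source edges are random, and also when all edges have the same constant probability. Without any hypothesis, an algorithm that sees the network only through dominator trees needs $\Omega(\sqrt{n/\alpha})$ of them. For one blocker and networks in which only the source edges are random, we give a matching $\widetilde O(m\sqrt{n/\alpha})$-time algorithm, whereas SIG needs $\Omega(n^2/\alpha)$ time in the worst case. On these networks the algorithm extends to SIG's common-path objective at larger budgets. Estimating the effect of every single blocker within a constant factor still requires $n^{2-o(1)}$ time under the hypothesis.

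## I. Introduction

Node blocking is a basic way to contain a harmful cascade. Under the Independent Cascade (IC) model [2], a planner removes up to $k$ vertices and is rewarded with the expected number of activations prevented. The reward of a vertex depends on what it reaches and also on what the other routes fail to reach. Suppose that a source activates each of $a$ and $b$ with probability $1/2$, and that either of them activates $t$ with certainty. Blocking $a$ saves $a$ with probability $1/2$, but it saves $t$ only with probability $1/4$, because $b$ must be inactive.

Recent methods have lowered the cost of estimating such rewards [1], [3]–[6]. SIG [1] samples a target and the edges among non-source vertices. It then builds a reverse dominator tree and integrates over the source edges on that tree. The reported speedups reach $583\times$. Influence *maximization* can now be approximated in near-linear time for every budget [8], so one may hope that better sampling will do the same for blocking.

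We give evidence that it will not. The obstacle appears with one blocker, where SIG's lower-bound objective equals the true objective. It also appears in the networks most favorable to source integration, where only the source edges are random. We call these networks *source-random*. They are exactly the conditional instances that SIG faces after sampling the other edges.

Our key idea is that a good blocker can be hidden behind one pair of groups, chosen from about $\sqrt n$ groups of source neighbors and $\sqrt n$ groups of targets. Testing the candidate pairs is a batch of reachability questions. The same picture suggests an algorithm. A score is the total of a matrix whose rows come from forward dominator trees and whose columns come from reverse ones. Sampling both sides needs only the square root of the work of sampling one side.

Our contributions are as follows.

- **Running time.** For every fixed budget and $0\le\gamma<1$, an $O(n^\gamma)$-approximation needs $n^{(3-\gamma)/2-o(1)}$ time under the $k$-Cycle hypothesis (Theorem 1). The networks are sparse, acyclic and source-random. The bound also holds with a uniform edge probability (Corollary 1).
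- **Queries.** Unconditionally, an $\alpha$-approximation for a fixed budget needs $\Omega(\sqrt{n/\alpha})$ adaptive dominator-tree queries, in any direction and on any induced subgraphs (Theorem 2).
- **All scores.** Under the hypothesis, estimating every single-blocker score within a constant factor needs $n^{2-o(1)}$ time (Theorem 3). On sparse source-random networks, one full round of SIG is essentially optimal for this task.
- **A matching algorithm.** On source-random networks, we find a $(1-\varepsilon)$-optimal single blocker in $\widetilde O_\varepsilon(m\sqrt n)$ time and an $\alpha$-approximation in $\widetilde O(m\sqrt{n/\alpha})$ time. For budget $k$, we obtain the greedy ratio, less $\varepsilon$, for SIG's lower-bound objective in $\widetilde O_\varepsilon(km(k+\sqrt n))$ time (Theorem 4).

Thus, for one blocker on sparse source-random networks, SIG's worst-case time can be improved by a factor of about $\sqrt{n/\alpha}$ and, under the hypothesis, by no polynomially larger factor. We do not prove a matching upper bound for general IC networks.

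**Outline.** Section II discusses earlier work and Section III fixes notation. Section IV proves the lower bounds. Section V describes the algorithm, Section VI analyzes it, and Section VII concludes.

## II. Related Work

*a) Influence Minimization:* Xie et al. prove NP-hardness when the budget is part of the input, and score blockers on forward dominator trees [3]. Wang et al. introduce the common-path lower bound [4] and extend it to deadlines [5]. SIG [1] and the reverse flow sketches of [6] estimate this bound from sampled targets. Both have quadratic time bounds on the sparse example in Section IV-E. We know of no earlier superlinear lower bound for choosing one blocker.

*b) Fine-Grained Complexity:* We use the $k$-Cycle hypothesis of Ancona et al. [9]. Georgiadis et al. prove a conditional lower bound for maintaining one dominator tree under edge updates [10], while our problem is static. Preprints from 2026 refute the 3SUM, APSP, Hyperclique and Exponential Time hypotheses [11]–[13]. We use none of these, and we know of no refutation of the $k$-Cycle hypothesis. We nevertheless state Theorems 1 and 3 as reductions. Theorems 2 and 4 need no hypothesis.

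*c) Influence Maximization and Estimation:* Borgs et al. introduce reverse sampling [7], and Seddighin removes the factor $k$ from its running time [8]. Our estimator borrows the separation of heavy and light vertices from triangle listing [15], and the use of both search directions from personalized PageRank estimation [16]. It also uses Cohen's reachability estimates [17] and the tree representation of [1].

## III. Preliminaries

### A. Notation

The network is a directed graph $G=(V,E)$ with $n$ vertices and $m\ge n$ edges. The source set is $S$, and $C=V\setminus S$. Each edge is live independently with its given probability. A vertex is active if $S$ reaches it along live edges.

A vertex $a\in C$ is a *successful entry* if some edge from $S$ to $a$ is live. This has probability $q_a$, and $A$ denotes the set of successful entries. The *core* is $H=G[C]$. The network is *source-random* if every core edge has probability one.

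Given a root set, $b$ *dominates* $t$ if $t$ is reachable and every path from the roots to $t$ contains $b$. Dominance is the ancestor relation of a tree that can be built in near-linear time [18]. In a source-random network, $R_t$ is the set of vertices that reach $t$ in $H$, including $t$. We write $T^t$ for the dominator tree from $t$ in the reversed core, and $T^t_b$ for its subtree at $b$.

As in [1], arithmetic has unit cost; we include logarithms and exponentials. The notation $\widetilde O$ hides logarithmic factors, and $\widetilde O_\varepsilon$ also hides powers of $1/\varepsilon$.

### B. Problem Specification

For $B\subseteq C$, the influence reduction $D(B)$ is the expected number of active vertices that become inactive when $B$ is deleted, including those of $B$. The common-path objective $\ell(B)$ counts only vertices that some member of $B$ saves alone [4]. SIG selects its blockers by maximizing an estimate of $\ell$.

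We have $\ell\le D$, with equality on singletons. We call $D(\{b\})$ the *score* of $b$. The optima over $|B|\le k$ are $\mathrm{OPT}_D$ and $\mathrm{OPT}_\ell$. An $\alpha$-approximation returns a feasible set with at least $1/\alpha$ of the optimal value, with probability at least $2/3$.

In a source-random network, $b$ alone saves $t$ exactly when
$$\varnothing\ne A\cap R_t\subseteq T^t_b . \tag{1}$$
This is the observation behind Theorem 1 of [1].

### C. Cycles and Pair Reachability

We write $h$ for the cycle length, since $k$ denotes the budget.

**Hypothesis 1 ($k$-Cycle [9]).** For every $\delta>0$ there is an $h$ such that no randomized algorithm detects directed $h$-cycles in $m$-edge graphs in $O(m^{2-\delta})$ time.

**Problem 1 (Pair Reachability).** Given an acyclic digraph $J$ with at most $M$ vertices and edges in total, and at most $M$ pairs $(x_i,y_i)$, decide whether some $x_i$ reaches $y_i$.

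**Lemma 1 (Color Coding [14]).** *An $O(M^{2-\delta})$-time algorithm for Problem 1, for any $\delta>0$, refutes Hypothesis 1.*

*Proof.* Color the vertices uniformly from $\mathbb Z_h$ and keep only edges from a color $c$ to color $c+1$. Split each vertex $v$ of color $0$ into $x_v$, with its outgoing edges, and $y_v$, with its incoming edges. The result is acyclic. A path from $x_v$ to $y_v$ gives an $h$-cycle. A fixed $h$-cycle gives such a path with probability at least $h^{-h}$, so constantly many trials suffice. ∎

Our reductions start from Problem 1, so they need only its quadratic hardness.

## IV. Lower Bounds

### A. Overview

We embed $g$ reachability questions in one network. Each question has a vertex, called its gate, whose score is large exactly when the answer is yes. The difficulty is that a vertex of the embedded graph might itself dominate many others. We prevent this by copying those vertices, and we spread the source probability over many entries.

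### B. Building the Network

Fix $k$, a graph $J$ of size at most $M$, pairs $(x_i,y_i)$ for $1\le i\le g$, and an integer $W\ge1$. Form $J^+$ by adding vertices $u_i,f_i,f'_i$ and the edges
$$u_i\to x_i,\qquad u_i\to f_{i+1},\qquad u_i\to f'_{i-1},\qquad f_i\to f_{i+1},\qquad f'_i\to f'_{i-1}$$
whenever the indices are in range. Then $u_i$ reaches $f_j$ or $f'_j$ exactly when $i\ne j$.

Replace each vertex of $J^+$ by $k+1$ copies, and each edge by all edges between the corresponding copies. Add a source $s$ and, for each $i$, a *group* consisting of:

1. $W$ *entries*, each with an edge from $s$ of probability $q=1/(gW)$ and edges to all copies of $u_i$;
2. a *gate* $b_i$, with edges from all copies of $y_i$;
3. $W$ *sinks*, each with edges from $b_i$ and from all copies of $f_i$ and $f'_i$.

All edges not leaving $s$ have probability one. The network is acyclic and has $O(M+gW)$ vertices and edges. Call $b_i$ *good* if $x_i$ reaches $y_i$ in $J$.

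**Lemma 2 (Score Gap).** *A good gate has score at least $W/(eg)$. If $|B|\le k$ and $B$ contains no good gate, then $\ell(B)\le D(B)\le k(1+qn)$.*

*Proof.* Let $b_j$ be good. With probability $Wq(1-q)^{gW-1}\ge 1/(eg)$, exactly one entry succeeds and it lies in group $j$. Then $b_j$ is active and no copy of $f_j$ or $f'_j$ is active. Blocking $b_j$ saves all $W$ sinks of its group.

Now let $B$ contain no good gate. With probability at most $kq$ it contains a successful entry, in which case it saves at most $n$ vertices. In the remaining case, we show that every active vertex outside $B$ stays active.

This is clear for entries. Every vertex of $J^+$ has an unblocked copy, so every path of $J^+$ lifts to a path that avoids $B$ and ends at any prescribed unblocked copy. This handles copies and gates.

Consider an active sink of group $j$. If another group has a successful entry, the sink is reached through an unblocked copy of $f_j$ or $f'_j$. Otherwise it was activated through $b_j$ from an entry of group $j$. Then $b_j$ is good, so it is unblocked and stays active. Hence at most $k$ vertices are saved in this case. ∎

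### C. Running Time

**Theorem 1 (Time Lower Bound).** *Fix $k\ge1$, $0\le\gamma<1$ and $\delta>0$. Suppose that an $O(n^\gamma)$-approximation for $D$, or for $\ell$, with budget $k$ runs in $O(n^{(3-\gamma)/2-\delta})$ time on acyclic source-random networks with $m=O(n)$. Then Problem 1 can be solved in time $\widetilde O(M^{2-\delta}+M^{(3+\gamma)/2})$, and Hypothesis 1 is false.*

*Proof.* Let the ratio be at most $cn^\gamma$. For a small constant $\kappa>0$, put
$$g=\lceil\kappa M^{(1-\gamma)/2}\rceil,\qquad W=\lceil M/g\rceil .$$
Split the pairs into at most $W$ batches of $g$ pairs, repeating pairs if necessary, and build the network for each batch. Since $M\le gW\le2M$, we have $M\le n\le c_kM$ for a constant $c_k$ depending only on $k$. In particular $m=O(n)$ and $qn\le c_k$.

For large $M$, a good gate has score at least
$$\frac{M}{eg^2}\ge\frac{M^\gamma}{4e\kappa^2}.$$
Choose $\kappa$ so that this exceeds $c(c_kM)^\gamma\,k(1+c_k)$. By Lemma 2, if the batch has a good gate, every successful run of the algorithm returns a set containing one.

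Run the algorithm $O(\log M)$ times on each batch, and test each returned gate by a search in $J$. This solves Problem 1 with high probability in time
$$\widetilde O\!\left(M^{(1+\gamma)/2}\bigl(M^{(3-\gamma)/2-\delta}+M\bigr)\right).$$
Both resulting exponents are below two, so Lemma 1 applies. ∎

Edges of probability one are not essential.

**Corollary 1 (Uniform Probabilities).** *For every fixed $0<p<1$, Theorem 1 also holds for acyclic networks with $m=\widetilde O(n)$ in which every edge has probability $p$.*

*Proof.* Use $\lceil c'\log M\rceil$ copies instead of $k+1$. Replace each source edge by a path with $d=\lceil\log_{1/p}(gW)\rceil$ edges. An entry is now active with probability $q\in[p/(gW),1/(gW)]$, and the network has size $\widetilde O(M)$. Let $\mathcal E$ be the event that both of the following hold.

- Each entry of group $i$ has $k+1$ live two-edge paths to each copy of each out-neighbor of $u_i$.
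- Whenever a vertex receives edges from all copies of a vertex of $J^+$, at least $k+1$ of these edges are live.

For a large constant $c'$, Chernoff bounds give $\Pr(\mathcal E)\ge1-M^{-2}$.

Let $|B|\le k$, with no good gate in $B$. It meets the path of an active entry with probability at most $kq$. Suppose it does not, and that $\mathcal E$ holds. Active copies of $u_i$ outside $B$ stay active. If group $i$ has an active entry, induction along $J^+$ shows that all unblocked copies of the other vertices reachable from $u_i$ stay active. Gates and sinks are handled as in Lemma 2. A blocker on a new path saves at most $d$ vertices of that path. Thus $D(B)\le kd+kqn+n/M^2$, which is polylogarithmic in $M$.

The new paths, the edges defining $\mathcal E$, and the gate-to-sink edges are disjoint edge sets. A good gate therefore has score at least $(1-M^{-2})p^2W/(eg)$. Dividing $g$ by a polylogarithmic factor restores the gap in the proof of Theorem 1. ∎

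### D. Dominator-Tree Queries

We now remove the hypothesis by restricting access to the network. A *query algorithm* knows the vertices and source edges, but not the core. A query specifies a set $U\subseteq C$, a root set within $U$, and a direction. The answer is the dominator tree from those roots in $H[U]$ or in its reverse. Queries may be adaptive, and other computation is free. On source-random networks, a training sample of SIG is one query, and so is a forward dominator tree of [3] or [4].

**Theorem 2 (Query Lower Bound).** *Fix $k$. For every $\alpha\ge1$ and integer $g\ge3k$, there is a family of acyclic source-random networks with $n=\Theta(\alpha g^2)$ and $m=O(n)$ on which every randomized query algorithm that $\alpha$-approximates $D$ or $\ell$ makes at least $g/6=\Omega(\sqrt{n/\alpha})$ queries in the worst case.*

*Proof.* Let $J_0$ have vertices $x_1,\dots,x_g,y_1,\dots,y_g$ and all edges $x_i\to y_j$ with $i\ne j$. Let $J_i$ also have the edge $x_i\to y_i$. Build $G_0,\dots,G_g$ from these graphs with $W=\lceil c\alpha g\rceil$. Here $qn$ is bounded in terms of $k$ alone. For a large constant $c=c(k)$, Lemma 2 shows that every $\alpha$-approximate solution for $G_i$, $i\ge1$, contains $b_i$.

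We claim that a query has different answers on $G_0$ and $G_i$ for at most two indices $i$. Consider a forward query. Its answer is determined by the reachable sets after deleting at most one vertex $z$ from $U$. The reached copies of $x$-vertices are the same in $G_0$ and $G_i$.

If no copy of $x_i$ is reached, the additional edges are unused. If a copy of some $x_j$ with $j\ne i$ is reached, it already reaches every remaining copy of $y_i$. So the answers can differ only if some deletion $z_i$, possibly empty, leaves a copy $v_i$ of $x_i$ reachable and no copy of any other $x_j$ reachable.

Suppose that this happens for three indices, say $1,2,3$. All of $v_1,v_2,v_3$ are reachable without a deletion. Hence $z_1$ dominates $v_2$ and $v_3$ but not $v_1$, while $z_2$ dominates $v_1$ and $v_3$ but not $v_2$. Both dominate $v_3$, so one dominates the other. If $z_1$ dominates $z_2$, then it dominates $v_1$, a contradiction. The other case is symmetric. For reverse queries, exchange $x$ and $y$. This proves the claim.

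Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $G_0$. Its run on $G_i$ is identical for all but $2Q$ indices, and its output contains at most $k$ gates. It therefore succeeds for at most $2Q+k$ indices. Averaging over the random bits gives $2Q+k\ge2g/3$, so $Q\ge g/6$. ∎

### E. Two Quadratic Bounds

SIG itself is far from these bounds. Take $k=1$ and $\alpha\le n/6$, and give all edges probability one. Join $s$ to a vertex $b$ with $\lceil\alpha\rceil$ leaves. Arrange the remaining vertices in layers of two, join consecutive layers completely, and join $s$ to the first layer. Every layer vertex has score one, while $b$ has score greater than $\alpha$.

SIG cannot select $b$ until it draws $b$ or one of its leaves as a target. This takes $\Omega(n/\alpha)$ draws, and a draw explores $\Omega(n)$ vertices in expectation. An $\alpha$-approximation by SIG therefore takes $\Omega(n^2/\alpha)$ time.

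There is a task for which quadratic time is justified. On a source-random network, drawing each target once gives all scores exactly in $\widetilde O(nm)$ time [1].

**Theorem 3 (Estimating All Scores).** *If all scores can be estimated simultaneously within a constant factor, with probability $2/3$, in $O(n^{2-\delta})$ time on acyclic source-random networks with $m=O(n)$, for some $\delta>0$, then Hypothesis 1 is false.*

*Proof.* Let the factor be $\alpha$, and fix an integer $W>e\alpha^2$. Take an instance of Problem 1, repeating pairs so that there are $M$ of them. To $J$ add, for each $i$, an entry with source probability $q=1/M$ and edges to $x_i$ and to a new vertex $b_i$. Also add $W$ sinks with edges from $b_i$ and $y_i$. The network has size $O(M)$.

If $x_i$ reaches $y_i$, then $b_i$ saves only itself and has score $q$. Otherwise it saves its sinks whenever its entry is the only successful one, so its score is at least $qW/e$. The estimates distinguish these cases for every $i$. Apply Lemma 1. ∎

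## V. Two-Sided Sampling Algorithm

From here on, the network is source-random.

### A. Overview

The algorithm has three parts.

1. **Build pair weights:** Write $\ell$ as a sum over entry–target pairs, with weights that are cheap to evaluate (Section V-B).
2. **Estimate gains:** Sample entries and targets together to estimate every marginal gain (Section V-C).
3. **Select blockers:** Run greedy selection, increasing the sampling effort only while the best gain is small (Section V-D).

Fix $\varepsilon\le1/100$. Delete the vertices that $S$ cannot reach, and block all the rest if at most $k$ remain.

### B. Building Pair Weights

Lower each $q_a$ to at most $1-\varepsilon/n^2$. Put $\lambda_a=-\ln(1-q_a)$, and write $\lambda(X)=\sum_{a\in X}\lambda_a$. A set $X$ contains no successful entry with probability $e^{-\lambda(X)}$.

For $a\in R_t$, the *chain* $K(a,t)$ lists the vertices on all paths from $a$ to $t$, in order from $a$ to $t$. It is the path from $a$ to the root of $T^t$. It is also the path from the root to $t$ in the forward dominator tree from $a$. For $b\in K(a,t)$, define
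$$\Lambda_t=\lambda(R_t),\qquad o(t,b)=\lambda(R_t\setminus T^t_b),\qquad w(a,t,b)=\lambda_a\,\varphi(\Lambda_t,o(t,b)),$$
where
$$\varphi(\Lambda,o)=\int_0^1e^{-x\Lambda-(1-x)o}\,dx .$$

We estimate both arguments of $\varphi$ in advance. Let $L=\ln(n^4/\varepsilon^2)$ and $\eta=\varepsilon/(L+2)$.

For $\Lambda_t$ we use Cohen's method [17]. In each of $O(\eta^{-2}\log n)$ rounds, give every $a$ an independent exponential rank of rate $\lambda_a$. Find the least rank in every $R_t$ by pruned searches in rank order. Let $\widehat\Lambda_t$ be the reciprocal of the average least rank. This takes $\widetilde O_\varepsilon(m)$ time. With probability at least $1-n^{-3}$, every $\widehat\Lambda_t$ is within a factor $e^\eta$ of $\Lambda_t$. By construction, $\widehat\Lambda$ never decreases along a core edge.

For $o(t,b)$, draw $Z=O(L^2\eta^{-2}\log n)$ independent root sets. Each contains each $a$ independently with probability $1-e^{-\lambda_a/L}$. Build their dominator trees. A root set misses $R_t\setminus T^t_b$ exactly when it does not reach $t$ or $b$ dominates $t$ from it. This takes constant time to test with preorder intervals. Let $z(t,b)$ be the fraction of root sets that miss, and define
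$$\hat o(t,b)=-L\ln\max\{z(t,b),1/e\},\qquad \hat w(a,t,b)=\lambda_a\,\varphi(\widehat\Lambda_t,\hat o(t,b)).$$
Along a chain the subtrees $T^t_b$ grow. Hence $\hat w$ is nondecreasing along the chain and takes at most $Z+1$ values there.

The algorithm maximizes
$$\hat\ell(B)=\sum_t\sum_{a\in R_t}\ \max_{b\in B\cap K(a,t)}\hat w(a,t,b), \tag{2}$$
where an empty maximum is zero. Each term is a maximum of nonnegative weights, so $\hat\ell$ is monotone and submodular.

### C. Estimating Gains

Fix the current set $B$. For each candidate $b$, let $F_b(a,t)$ be the increase in the $(a,t)$ term of (2) when $b$ is added. The gain of $b$ is the total of this matrix. We do not construct the matrix explicitly.

The $k-1$ targets with the largest $\widehat\Lambda_t$ are *exact*: we always compute their columns. Let $\theta$ be the minimum of $1$ and the largest $\widehat\Lambda_t$ among the other targets. Put each of those other targets in the class $C_i$ with the least $i\ge0$ such that $\widehat\Lambda_t\le2^i\theta$. There are $I=O(\log(n/\varepsilon))$ classes. The *sampled gain* of $b$ is the part of its gain that comes from these classes.

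For class $i$, put
$$V_i=\{v:\widehat\Lambda_v\le2^i\theta\},\qquad \mu_a=\lambda_a/(2^i\theta).$$
The set $V_i$ is closed under predecessors, so restricting the core to $V_i$ preserves all chains ending in $C_i$. The rows of this class are the vertices $a\in V_i$ with $\lambda_a>0$.

Given an upper bound $\Delta$ on all sampled gains, set
$$\xi=\frac{\varepsilon}{2I},\qquad \tau=\sqrt{2\theta n\Delta/\xi},\qquad N=\frac{32\tau}{\xi^2\Delta}. \tag{3}$$
Independently select each row $a$ with probability $p_a=\min\{1,N\mu_a\}$ and each column $t\in C_i$ with probability $p=\min\{1,N/n\}$. The same selection serves every $b$.

Let $r_a$ and $c_t$ be the row and column sums of $F_b$ within the class. A row is *light* for $b$ if $r_a\le\tau\mu_a$, and a column is light if $c_t\le\tau/n$. Other rows and columns are *heavy*. The estimate for this class is
$$\widehat F_b=\sum_a\frac{r_a}{p_a}+\sum_t\frac{c_t}{p}-\sum_{a,t}\frac{F_b(a,t)}{p_ap}, \tag{4}$$
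where all sums range over selected light rows and selected light columns. We take the median of $O(\log(n/\varepsilon))$ independent repetitions and add the results over the classes.

### D. Selecting Blockers

**Algorithm 1.** Build the pair weights and start with $B=\varnothing$. Repeat the following $k$ times.

1. Set $\Delta=4n\theta$.
2. Estimate all sampled gains using $\Delta$ and fresh randomness.
3. If every estimate is below $\Delta/4$ and $\Delta>\theta$, halve $\Delta$ and return to step 2.
4. Add to $B$ a vertex maximizing its estimate plus its gain on the exact targets.

## VI. Analysis of Two-Sided Sampling

We first relate $\hat\ell$ to $\ell$. We then bound the variance and the cost of (4), and finally analyze the selection.

### A. Coverage Representation

**Lemma 3 (Pair Representation).** *With $w$ in place of $\hat w$, formula (2) equals $\ell(B)$ for the lowered probabilities.*

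*Proof.* Fix $t$ and $b$, and write $o=o(t,b)$. Event (1) has probability
$$e^{-o}\bigl(1-e^{-(\Lambda_t-o)}\bigr)=(\Lambda_t-o)\,\varphi(\Lambda_t,o)=\sum_{a\in T^t_b}w(a,t,b).$$
Consider the vertices of $B\cap R_t$ with no proper ancestor in $B$. Their subtrees are disjoint, so their events (1) are disjoint. The union of these events is the event that some member of $B$ alone saves $t$. For $a$ in one of these subtrees, the subtree's root is the last member of $B$ on $K(a,t)$. That member has the largest weight. For all other $a$, the chain misses $B$. Sum over $t$. ∎

Below, $\ell$ and $\mathrm{OPT}_\ell$ refer to the original probabilities.

**Lemma 4 (Accuracy of the Weights).** *With probability at least $1-n^{-2}$, we have $|\hat\ell(B)-\ell(B)|\le7\varepsilon\,\mathrm{OPT}_\ell$ for all $|B|\le k$, and $\mathrm{OPT}_\ell\ge k\theta/2$.*

*Proof.* Lowering the probabilities changes the source outcome with probability at most $\varepsilon/n$ under the natural coupling. It therefore changes $\ell(B)$ by at most $\varepsilon$.

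Next replace $o$ by $o'=\min\{o,L\}$. A weight changes only if $\Lambda_t\ge o>L$, and then both its values are at most $\lambda_ae^{-L}$. Since $\lambda_a\le n^2/\varepsilon$, the total change is at most $n^4e^{-L}/\varepsilon=\varepsilon$.

Either change occurs only if some vertex is active with probability at least $1/2$. In that case $\mathrm{OPT}_\ell\ge1/2$, so together they cost at most $4\varepsilon\,\mathrm{OPT}_\ell$.

The mean of $z(t,b)$ is $e^{-o(t,b)/L}$. The map defining $\hat o$ is $eL$-Lipschitz and sends this mean to $o'$. Hoeffding's inequality gives $|\hat o-o'|\le\eta$ for all $t,b$ with probability at least $1-n^{-3}$.

Let $X$ have density proportional to $e^{-x(\Lambda-o)}$ on $[0,1]$. Differentiation gives
$$\left|\frac{\partial\ln\varphi}{\partial o}\right|=\mathrm E[1-X]\le1,\qquad \left|\frac{\partial\ln\varphi}{\partial\ln\Lambda}\right|=\Lambda\,\mathrm E X\le1+o .$$
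The last inequality is immediate if $\Lambda\le1+o$. Otherwise it follows from $\mathrm EX\le1/(\Lambda-o)$. Replacing $(\Lambda_t,o')$ by $(\widehat\Lambda_t,\hat o)$ thus changes each weight by a factor of at most $e^{(L+2)\eta}=e^\varepsilon$. This costs at most $3\varepsilon\,\mathrm{OPT}_\ell$ more.

Finally, each of the $k$ vertices with the largest estimates has $\Lambda_t\ge e^{-\eta}\theta$. Each is active with probability at least $(1-1/e)e^{-\eta}\theta\ge\theta/2$. Blocking all of them gives $\mathrm{OPT}_\ell\ge k\theta/2$. ∎

We condition on the accuracy of these preliminary estimates. For each class $i$, all $t\in C_i$ and all $v\in V_i$,
$$F_b(a,t)\le2\theta\mu_a,\qquad \sum_{a\in R_v}\mu_a\le2 . \tag{5}$$
To see the first bound, note that $\hat w\le\lambda_a\varphi(\widehat\Lambda_t,0)\le\lambda_a\min\{1,1/\widehat\Lambda_t\}$. For $i=0$ this is at most $\theta\mu_a$. For $i\ge1$ we have $\theta=1$ and $\widehat\Lambda_t>2^{i-1}$, so it is at most $2\mu_a$. The second bound follows from $\Lambda_v\le e^\eta2^i\theta$. By (5), every sampled gain is at most $4n\theta$.

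### B. Variance Reduction

**Lemma 5 (Two-Sided Estimation).** *Fix $b$ and a class in which $F_b$ has total at most $\Delta$. With probability at least $7/8$, estimate (4) is within $2\xi\Delta$ of that total.*

*Proof.* The mean of (4) counts each matrix element once, except those in both a heavy row and a heavy column. The heavy rows satisfy $\sum_a\mu_a\le\Delta/\tau$, and there are at most $n\Delta/\tau$ heavy columns. By (5), the omitted mass is at most
$$2\theta\cdot\frac\Delta\tau\cdot\frac{n\Delta}\tau=\xi\Delta .$$

Write the selection indicators as $p_a(1+X_a)$ and $p(1+Y_t)$. The variables $X_a,Y_t$ are independent and centered, with $\mathrm EX_a^2\le1/(N\mu_a)$ and $\mathrm EY_t^2\le n/N$. Expanding (4) gives
$$\widehat F_b-\mathrm E\widehat F_b=\sum_aX_ar'_a+\sum_tY_tc'_t-\sum_{a,t}X_aY_tF_b(a,t).$$
These sums range over all light rows and light columns. Here $r'_a\le r_a$ is the part of the row in heavy columns, and $c'_t\le c_t$ is the part of the column in heavy rows.

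All summands are uncorrelated. Lightness and (5) give
$$\operatorname{Var}\widehat F_b\le\sum_a\frac{r_a^2}{N\mu_a}+\sum_t\frac{nc_t^2}{N}+\sum_{a,t}\frac{nF_b(a,t)^2}{N^2\mu_a}\le\frac{2\tau\Delta}{N}+\frac{2\theta n\Delta}{N^2}.$$
By (3), the right side equals $\xi^2\Delta^2/16+\xi^5\Delta^2/1024\le\xi^2\Delta^2/8$. Chebyshev's inequality completes the proof. ∎

### C. Complexity

**Lemma 6 (All Gains at Once).** *If $\Delta\le4n\theta$ bounds every sampled gain, then all sampled gains can be estimated within $\varepsilon\Delta$, with probability at least $1-n^{-4}$, in $\widetilde O_\varepsilon(m\sqrt{n\theta/\Delta})$ time. One column can be summed exactly for all $b$ in $\widetilde O_\varepsilon(m)$ time.*

*Proof.* For a column $t$, build $T^t$. For a row $a$, build the forward dominator tree from $a$ in $H[V_i]$. In either tree, each relevant chain is a path with one end at the root. One traversal finds the last member of $B$ on every such chain.

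As a function of $b$ along a chain, $F_b(a,t)$ is nondecreasing and has at most $Z+1$ constant pieces. Binary search with ancestor pointers finds these pieces in $\widetilde O_\varepsilon(1)$ time. Adding a constant along a piece takes two marks in the tree, and one final pass of subtree sums applies all the additions. We thus obtain the row or column sum for every $b$, in time near-linear in the searched subgraph.

It remains to compute the last sum in (4). Process the selected columns first and store their sums. If $b'$ is the parent of $b$ in $T^t$, then $F_{b'}(a,t)\ge F_b(a,t)$ for every $a$. The column sum is therefore nondecreasing along every chain ending at $t$. The vertices $b$ for which $t$ is light form an initial segment of that chain, which binary search finds.

For each selected row, repeat the path additions using only the selected columns and these initial segments. Keep the result at each $b$ for which the row is light. This gives the last sum in (4) for all $b$.

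At most $N$ columns are selected in expectation. By (5), a vertex $v\in V_i$ is visited by at most $\sum_{a\in R_v}p_a\le2N$ row searches in expectation. One repetition therefore has expected cost $\widetilde O_\varepsilon(mN)$.

Abort a repetition, and report zeros, if it exceeds sixteen times this bound. By Markov's inequality and Lemma 5, it is still accurate for each fixed $b$ with probability more than $3/4$. The medians are then accurate for all $b$ and all classes with the stated probability. Their total error is at most $2\xi\Delta I=\varepsilon\Delta$. Finally, (3) gives $N=\widetilde O_\varepsilon(\sqrt{n\theta/\Delta})$. ∎

### D. Solution Quality

**Theorem 4 (Matching Upper Bound).** *On source-random networks, the following hold with probability at least $1-1/n$.*

1. *For every $k$ and $\varepsilon>0$, a set $B$ with $|B|\le k$ and*
$$\ell(B)\ge\bigl(1-(1-1/k)^k-\varepsilon\bigr)\,\mathrm{OPT}_\ell$$
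*can be found in $\widetilde O_\varepsilon(km(k+\sqrt n))$ time. For $k=1$, this gives $D(B)\ge(1-\varepsilon)\mathrm{OPT}_D$ in $\widetilde O_\varepsilon(m\sqrt n)$ time.*
2. *For $k=1$ and $2\le\alpha\le n$, a blocker with score at least $\mathrm{OPT}_D/\alpha$ can be found in $\widetilde O(m\sqrt{n/\alpha})$ time.*

*Proof.* Algorithm 1 makes $O(k\log n)$ calls to Lemma 6, each with $\Delta>\theta/2$. It also computes $k-1$ exact columns per iteration. This gives the first time bound. A union bound covers Lemma 4 and all calls, provided that $\Delta$ always bounds the sampled gains.

It does so initially, by (5). Before a halving, every sampled gain is below $\Delta/4+\varepsilon\Delta\le\Delta/2$, so it continues to do so.

Let $g^*$ be the largest gain of $\hat\ell$ in an iteration. At step 4, either $\Delta\le\theta$ or some sampled gain is at least $\Delta/4-\varepsilon\Delta\ge\Delta/8$. The chosen vertex therefore has gain at least
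$$g^*-2\varepsilon\Delta\ge(1-16\varepsilon)g^*-2\varepsilon\theta .$$

Let $\widehat{\mathrm{OPT}}$ be the optimum of $\hat\ell$. Submodularity gives $g^*\ge(\widehat{\mathrm{OPT}}-\hat\ell(B))/k$, as in [19]. After $k$ iterations,
$$\widehat{\mathrm{OPT}}-\hat\ell(B)\le\Bigl(1-\frac{1-16\varepsilon}{k}\Bigr)^k\widehat{\mathrm{OPT}}+2\varepsilon k\theta\le\bigl((1-1/k)^k+16\varepsilon\bigr)\widehat{\mathrm{OPT}}+2\varepsilon k\theta .$$
Lemma 4 now proves part 1 with $O(\varepsilon)$ in place of $\varepsilon$. Rescale $\varepsilon$.

For part 2, fix a constant $\varepsilon$ small enough that the output above is a $2$-approximation. Before each call to Lemma 6, test whether $\Delta\le\alpha\theta/4$. If so, stop and return the vertex with the largest $\widehat\Lambda_t$, whose score is at least $\theta/2$.

There are no exact targets when $k=1$. At such a stop, Lemma 4 gives $\mathrm{OPT}_D\le\Delta+7\varepsilon\,\mathrm{OPT}_D$, and hence $\mathrm{OPT}_D\le2\Delta\le\alpha\theta/2$. The returned vertex is therefore an $\alpha$-approximation. Every call actually made has $\Delta>\alpha\theta/4$ and costs $\widetilde O(m\sqrt{n/\alpha})$. ∎

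## VII. Conclusion

Under the $k$-Cycle hypothesis, no refinement of source-integrated sampling can approximate influence minimization in near-linear time, even with one blocker. On sparse source-random networks, the optimal time exponent for an $O(n^\gamma)$-approximate single blocker is then exactly $(3-\gamma)/2$. Sampling entries together with targets attains it, while estimating every score remains quadratic. The square-root barrier is unconditional for algorithms based on dominator-tree queries.

Two questions remain. We do not know whether $\widetilde O(m\sqrt n)$ time suffices when the core is also random. We also do not know whether the dependence on $k$ in Theorem 4 can be removed.
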